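# Can Membership Queries Help on Samplable Distributions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of DNF formulas by a learner that may ask membership queries and is also handed a circuit that samples the distribution of examples. Angluin and Kharitonov asked in 1991 whether queries help in this setting.

We show that no such learner runs in polynomial time, assuming that Learning With Errors in dimension $n$ requires circuits of size $2^{\Omega(n^\beta)}$ for some $\beta>1/2$. This assumption follows from the corresponding *worst-case* quantum hardness of approximating shortest lattice vectors. For $\beta=1$, formulas of size $N$ require time $N^{\Omega(\log N/(\log\log N)^2)}$. Without queries the same bound holds for decision trees, where it nearly matches the known upper bound. To our knowledge these are the first representation-independent lower bounds for DNF formulas or decision trees that rest on a standard worst-case assumption, even for learners with no queries and no sampler.

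For threshold circuits of depth two, polynomial hardness of Learning With Errors suffices. We also show that if there are local pseudorandom generators of polynomial stretch, then the hard distribution for DNF formulas can be fixed independently of the target.

# 1 Introduction

A learner receives examples labeled by an unknown formula and must predict the label of a new example from the same distribution. Its task can be eased in two ways. It may be allowed *membership queries*, which return the label of any string it chooses. It may also be told the distribution, in the form of a circuit that samples it.

Together these can be very useful. Jackson [14] showed that DNF formulas are learnable in polynomial time with membership queries when the distribution is uniform. On the other hand, Angluin and Kharitonov [1] showed that, if one-way functions exist, queries are of no help for DNF formulas when the distribution is unknown. Their examples carry digital signatures, so anyone who could sample them could forge. They therefore left open what happens on distributions that the learner can sample, for CNF and DNF formulas and for threshold circuits of small depth.

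Their reduction also needs DNF formulas to be hard to learn in the first place. For richer classes, hardness follows from factoring or RSA [15, 16] or from worst-case lattice problems [18, 23]. For DNF formulas the known evidence comes from average-case conjectures about hidden juntas and planted structures [2, 7], random $k$-SAT [11], local pseudorandom generators [12], and sparse parities with noise [3]. The known results with membership queries combine these conjectures with signatures; see [5] for a recent account.

We address both points. First, we show that a lattice cryptosystem can be decrypted by a CNF formula whose size is far below the cost of the best known attack. A public table is attached to each ciphertext, and the secret key tells the receiver which few entries to read. In dimension $n$ the table and the formula have size $2^{O(\sqrt n\log n)}$, while known attacks take time $2^{\Omega(n)}$. A proof that the ciphertext is well formed then makes queries useless, and anyone can still produce examples. This answers the question of [1] for CNF and DNF formulas and for threshold circuits of every depth $d\ge2$ (Theorems 10 and 11). It also gives lattice lower bounds for decision trees and juntas (Theorem 12).

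Second, these distributions depend on a public key, as do the samplable distributions in [1]. Under a different assumption we obtain one distribution that is hard even for a learner designed for it (Theorem 13).

Several ingredients are borrowed. Publishing part of the work of decryption is an idea of Kearns and Valiant [15]. Kharitonov [16] used subexponential assumptions to reach shallow circuits. Klivans and Sherstov [18] first applied lattice encryption to learning, and Applebaum, Barak and Wigderson [2] obtained decryption by juntas from a planted assumption. Our table resembles the usual depth-three circuit for parity, and related trades between dimension and sparsity appear in [6, 24]. The protection against queries is the argument of Naor and Yung [19], together with the observation of [1] that a CNF formula can check a computation. The step that brings these down to depth two is Lemma 9.

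# 2 Preliminaries

## 2.1 Classes of concepts

A concept is a boolean function. Its *size* in a class $\mathcal C$ is the length of its shortest description in that class. We consider CNF formulas, DNF formulas, decision trees, and threshold circuits with integer weights written in unary. A formula is *read-thrice* if no variable occurs in it more than three times. An *$r$-junta* is a function that depends on at most $r$ of its variables. Logarithms are to base 2.

## 2.2 Prediction on samplable distributions

A *sampler* is a boolean circuit. Its distribution is that of its output on a uniformly random input.

**Definition 1** *Let $t$ be nondecreasing. An algorithm $A$ predicts $\mathcal C$ with membership queries on samplable distributions in time $t$ if the following holds for every $N$, every sampler $S$ of size at most $N$, and every concept $f$ on its outputs of size at most $N$ in $\mathcal C$.*

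1. *$A$ is given $N$ and $S$. It may request $f(y)$ for any $y$, and it may request independent examples $(y,f(y))$ with $y$ drawn from $S$.*
2. *$A$ then receives a fresh $y$ drawn from $S$, called the challenge, and makes no more requests.*
3. *$A$ halts within $t(N)$ steps in all, and outputs $f(y)$ with probability at least $3/4$.*

We allow $A$ to be randomized and nonuniform, and we place no restriction on the form of its hypothesis. A distribution-free learner is the special case that ignores $S$.

## 2.3 The lattice assumption

An instance of Learning With Errors (LWE) has parameters $n,m,q,\alpha$. The task is to distinguish $(M,Ms+e)$ from a uniformly random pair. Here $M\in\mathbb Z_q^{m\times n}$ and $s\in\mathbb Z_q^n$ are uniform. The entries of $e$ are independent centered Gaussians of standard deviation $\alpha q/\sqrt{2\pi}$, rounded to integers. The parameters are *admissible* if $m$ and $q$ are polynomially bounded in $n$ and $2\sqrt n/q<\alpha<1$.

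**Definition 2** *For $0<\beta\le1$, LWE is $\beta$-hard if for every admissible choice of parameters there is a $\delta>0$ such that circuits of size $2^{\delta n^\beta}$ have negligible advantage. It is polynomially hard if the same is true of circuits of polynomial size.*

The problem GapSVP$_\gamma$ is to approximate the length of the shortest nonzero vector of a given $n$-dimensional lattice within a factor $\gamma$.

**Proposition 3** (Regev [22]; Peikert, Regev and Stephens-Davidowitz [20]) *For admissible parameters there is a quantum polynomial time reduction from worst-case GapSVP$_{\tilde O(n/\alpha)}$ to solving LWE in the same dimension with inverse polynomial advantage.*

Thus LWE is $\beta$-hard if, for every polynomial $\gamma$, GapSVP$_\gamma$ requires quantum circuits of size $2^{\Omega(n^\beta)}$. The best known algorithms, classical or quantum, take time $2^{\Theta(n)}$.

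# 3 Membership queries and checked decryption

Encryptions of random bits form a samplable distribution, and their labels are hard to predict. The danger in a membership query is that it may contain a malformed ciphertext, whose label reveals something about the key.

Following Naor and Yung, we encrypt each bit under two keys and attach a proof that this was done correctly. An example also lists every value computed while the proof is verified, so that a 3-CNF formula can reject the malformed examples. Either key then suffices to answer all queries. Producing an example requires no secret.

## 3.1 Encryption and proofs

An *encryption system* has a key generator that outputs $(pk,sk)$ and an algorithm that encrypts a bit $\mu$ with coins $\rho$ as $\mathrm{Enc}_{pk}(\mu;\rho)$. Both run in time polynomial in $n$. The system is *$T$-secure* if circuits of size $T(n)$, given $pk$, distinguish an encryption of 0 from an encryption of 1 with advantage $o(1)$.

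**Definition 4** *A $T$-secure proof system for an NP language consists of a generator of reference strings, a prover and a deterministic verifier, all running in time polynomial in $n$, with the following properties for statements of length polynomial in $n$.*

1. *Given a true statement and a witness, the prover produces an accepted proof with probability $1-o(1)$.*
2. *With probability $1-o(1)$ the reference string is sound, meaning that no false statement has an accepted proof.*
3. *There is a polynomial time simulator that first outputs a reference string and later, given only a statement, outputs a proof. Consider a circuit of size $T(n)$ that sees the reference string, chooses a true statement with a witness, and receives a proof. It distinguishes the real system from the simulator with advantage $o(1)$.*

We use the statistically sound, adaptively zero-knowledge system of Peikert and Shiehian [21], which builds on [10]. Its security reduction runs in polynomial time, so taking the lattice dimension to be at least $n$ gives the following.

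**Proposition 5** *If LWE is $\beta$-hard, then every NP language has a $2^{\delta n^\beta}$-secure proof system for some $\delta>0$. If LWE is polynomially hard, it has a proof system that is $T$-secure for every polynomial $T$.*

## 3.2 Representing checked decryption

**Definition 6** *The class $\mathcal C$ represents checked decryption at size $L=L(n)\ge n$ if there is a circuit $E$ of size at most $L$ that takes a ciphertext as input and does not depend on the keys, and for each $sk$ there is a boolean function $D_{sk}$ of the outputs of $E$, with the following properties.*

1. *Given $sk$, the function $D_{sk}$ can be evaluated in time polynomial in $L$.*
2. *With probability $1-o(1)$ the keys are good, meaning that $D_{sk}(E(\mathrm{Enc}_{pk}(\mu;\rho)))=\mu$ for all $\mu$ and $\rho$.*
3. *For every 3-CNF formula $\phi$ over a set of variables that includes the outputs of $E$, the concept $\phi\wedge D_{sk}$ has size in $\mathcal C$ polynomial in $L+|\phi|$.*

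The size $L$ need not be polynomial in $n$. What matters is how it compares with the security of the system.

**Theorem 7** *Suppose that an encryption system is $T$-secure, and that there is a $T$-secure proof system for the statement that two ciphertexts encrypt the same bit. Suppose $\mathcal C$ represents checked decryption at size $L$. Then there is a constant $c$, independent of $T$, such that every algorithm predicting $\mathcal C$ with membership queries on samplable distributions in time $t$ satisfies*

$$\bigl(L(n)\cdot t(L(n)^c)\bigr)^c>T(n)$$

*for all sufficiently large $n$.*

The proof appears in Section 7.1.

# 4 Decryption by small formulas

## 4.1 Regev's system

We use the system of [22] with the following parameters. Let $q$ be a prime between $n^3$ and $2n^3$, let $m=\lceil(n+1)\log q\rceil+2n$, and let $\alpha q=3\sqrt n$. The secret key is $s$, and the public key is $(M,b)$ with $b=Ms+e$. To encrypt $\mu$, choose $\rho\in\{0,1\}^m$ at random and output

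$$(a,z)=\bigl(\rho^{\mathsf T}M,\ \rho^{\mathsf T}b+\mu\lfloor q/2\rfloor\bigr)\in\mathbb Z_q^n\times\mathbb Z_q .$$

The next lemma is standard.

**Lemma 8** *If LWE is $\beta$-hard, this system is $2^{\delta n^\beta}$-secure for some $\delta>0$. If LWE is polynomially hard, it is $T$-secure for every polynomial $T$. With probability $1-o(1)$ over the keys, every encryption $(a,z)$ of either bit $\mu$ has $(z-\langle a,s\rangle)/q$ within $1/8$ of $\mu/2$ modulo 1.*

## 4.2 A table of partial decryptions

Cut the secret key into $k$ blocks. The inner product $\langle a,s\rangle$ is a sum of $k$ contributions, one for each block. The sender does not know the blocks, but can list the contribution of *every possible value* of each block. This takes $kq^{\lceil n/k\rceil}$ entries and reveals nothing that the ciphertext did not.

The receiver needs only $k$ of these entries. Because of the gap in Lemma 8, only the leading $O(\log k)$ bits of each entry matter. Decryption is therefore a junta, and a junta can be written out by brute force.

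**Lemma 9** *For $2\le k\le n$ there is a circuit $E$ of size $q^{\lceil n/k\rceil}n^{O(1)}$, and for each secret key $s$ an $r$-junta $D_s$ with $r=O(k\log k)$, satisfying conditions 1 and 2 of Definition 6. With $k=\lceil\sqrt n\rceil$, CNF formulas represent checked decryption at size $2^{O(\sqrt n\log n)}$.*

## 4.3 Lower bounds

Theorem 7 and Lemma 9 give our main result.

**Theorem 10** *Suppose LWE is $\beta$-hard for some $\beta>1/2$. Then predicting DNF formulas with membership queries on samplable distributions requires time*

$$2^{\Omega\left((\log N/\log\log N)^{2\beta}\right)} .$$

*The same holds for CNF formulas, and for read-thrice formulas of either kind. In particular none of these classes can be predicted in polynomial time, and for $\beta=1$ the time required is $N^{\Omega(\log N/(\log\log N)^2)}$.*

Threshold circuits need no table, so a weaker assumption is enough.

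**Theorem 11** *If LWE is polynomially hard, then threshold circuits of depth two cannot be predicted in polynomial time with membership queries on samplable distributions. If LWE is $\beta$-hard for some $\beta>0$, the time required is $2^{N^{\Omega(1)}}$.*

When there are no queries we may omit the proofs of well-formedness, and the target is the junta itself.

**Theorem 12** *Suppose LWE is $\beta$-hard for some $\beta>1/2$. Without membership queries, the bound of Theorem 10 holds for decision trees and for $(\log N)$-juntas on samplable distributions. If $\beta=1$, then for every $\epsilon>0$ even $(\log\log N)^{1+\epsilon}$-juntas cannot be predicted in polynomial time.*

Ehrenfeucht and Haussler [13] learn decision trees under every distribution in time $N^{O(\log N)}$. If lattice problems are exponentially hard in the sense of Section 2.3, their exponent is therefore optimal up to a factor $O((\log\log N)^2)$. Decision trees are learnable in polynomial time with membership queries [9], so for them queries do help.

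# 5 A distribution independent of the target

In Theorem 10 the public key determines both the sampler and the target. A learner with arbitrary advice about the distribution could simply be told the secret key. We now give a distribution for which no such advice is useful.

A *local generator* is a polynomial time constructible family $G:\{0,1\}^n\to\{0,1\}^{n^{1+\epsilon}}$, for some $\epsilon>0$, in which each output bit depends on a constant number of input bits. Circuits of polynomial size must have negligible advantage in distinguishing its output from uniform.

**Theorem 13** *If a local generator exists, then there is a family of distributions, samplable in polynomial time without advice, on which neither CNF nor DNF formulas can be predicted with membership queries by circuits of polynomial size.*

The idea is to stop the tree construction of Goldreich, Goldwasser and Micali [25] at a small depth. Each value of the resulting function depends on logarithmically many bits of the key, and their locations can be computed publicly. We write these locations in unary, as Daniely and Vardi [12] do. Pseudorandom functions with a public encoding of the input were studied in [4, 8]. The proof is in Section 7.4.

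# 6 Additional remarks

The lower bound of Theorem 10 survives if the learner is told the checking formula $\phi$, since it can be computed from public information. The only unknowns are then the positions of $O(\log N)$ variables.

The formulas in that theorem have width $O(\log N)$, so they can be learned in time $N^{O(\log N)}$. For $\beta=1$ our bound is nearly tight for formulas of this width. It remains far from the bound $2^{\tilde O(N^{1/3})}$ of [17] for general DNF formulas.

We do not know whether Theorem 10 holds for $\beta\le1/2$, or under polynomial hardness. We also do not know whether Theorem 13 can be based on lattices.

# 7 Proofs

## 7.1 Checked decryption and membership queries

*Proof of Theorem 7.* Choose independent key pairs $(pk_0,sk_0)$ and $(pk_1,sk_1)$, and a reference string. The statement attached to a pair of ciphertexts $(w_0,w_1)$ is that there are $\mu,\rho_0,\rho_1$ with $w_i=\mathrm{Enc}_{pk_i}(\mu;\rho_i)$ for $i=0,1$.

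**The concepts.** Let $\Gamma$ be a circuit with gates of fan-in two and inputs $(w_0,w_1,\pi)$. It verifies that $\pi$ proves the statement for $(w_0,w_1)$, and it computes $E(w_0)$ and $E(w_1)$. Write $Y(w_0,w_1,\pi)$ for the list of the values of all its inputs and gates.

Let $\phi$ be the usual 3-CNF formula saying that each gate is consistent with its inputs and that the verifier accepts. Its satisfying assignments are exactly the strings $Y(w_0,w_1,\pi)$ with $\pi$ accepted. For $i=0,1$ define

$$f_i=\phi\wedge D_{sk_i},$$

where $D_{sk_i}$ reads the variables holding $E(w_i)$.

Suppose both key pairs are good and the reference string is sound. This has probability $1-o(1)$. Every string satisfying $\phi$ then contains two encryptions of one bit $\mu$, and both $f_0$ and $f_1$ give it the value $\mu$. Both give every other string the value 0. Hence $f_0=f_1$ on *all* strings.

**The sampler.** The circuit $S$ chooses a random bit $\mu$, encrypts it under both keys, runs the prover, and outputs $y=Y(w_0,w_1,\pi)$. Under the supposition just made, whoever runs $S$ also knows the label of $y$, which is $\mu\wedge\phi(y)$. The sizes of $S$, $f_0$ and $f_1$ are bounded by $N=L^{c_1}$ for some constant $c_1$.

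**The experiments.** Let $A$ predict $\mathcal C$ in time $t$. For bits $\mu_0,\mu_1,i$, the experiment $\mathrm{Real}(\mu_0,\mu_1,i)$ chooses the keys and reference string and runs $A$ on $(N,S)$ as follows.

1. A request for a labeled example is answered by running $S$ and returning $(y,\mu\wedge\phi(y))$.
2. A membership query $y$ is answered with $f_i(y)$.
3. For the challenge, $\mu_0$ is encrypted under $pk_0$ and $\mu_1$ under $pk_1$. The prover supplies $\pi$, and $A$ receives $Y(w_0,w_1,\pi)$.

The outcome is the output of $A$. It is taken to be 0 if $A$ exceeds $t(N)$ steps or makes a request after the challenge. We use this experiment only with $\mu_0=\mu_1$.

The experiment $\mathrm{Sim}(\mu_0,\mu_1,i)$ is the same, except that the simulator supplies the reference string and the proof in step 3. Step 1 still uses the real prover. Neither experiment uses $sk_{1-i}$.

Let $p_0,\dots,p_5$ be the probabilities of outcome 1 in

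$$\mathrm{Real}(0,0,0),\quad \mathrm{Sim}(0,0,0),\quad \mathrm{Sim}(0,1,0),\quad \mathrm{Sim}(0,1,1),\quad \mathrm{Sim}(1,1,1),\quad \mathrm{Real}(1,1,1).$$

With good keys and a sound reference string, the first and last experiments are the prediction task for $S$ and $f_0=f_1$, conditioned on the two values of the challenge bit. The proof in the challenge is accepted with probability $1-o(1)$. So $\tfrac12(1-p_0)+\tfrac12p_5\ge\tfrac34-o(1)$, which gives

$$p_5-p_0\ge\tfrac12-o(1).\tag{1}$$

Each distinguisher below runs one experiment, and so has size at most $(L\cdot t(N))^{c_2}$ for a constant $c_2$. Put $c=\max(c_1,c_2)$. If the theorem fails, this size is at most $T(n)$ for infinitely many $n$. We show that along these $n$, consecutive probabilities differ by $o(1)$.

*The pairs $(p_0,p_1)$ and $(p_4,p_5)$.* The statement in the challenge is true. A distinguisher can choose the keys and ciphertexts itself, and obtain the reference string and the challenge proof from outside. Condition 3 of Definition 4 applies.

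*The pair $(p_1,p_2)$.* These experiments differ only in the bit encrypted under $pk_1$ in the challenge. They use neither $sk_1$ nor the coins of that encryption. The security of the encryption system applies.

*The pair $(p_3,p_4)$.* The same argument applies with $pk_0$.

*The pair $(p_2,p_3)$.* These experiments are identical unless $A$ queries a string on which $f_0$ and $f_1$ differ. This event is decided before the challenge is formed, and a circuit holding both secret keys can detect it. With a real reference string its probability is $o(1)$, because $f_0=f_1$ with probability $1-o(1)$. Real and simulated reference strings are indistinguishable by condition 3, so its probability is also $o(1)$ with a simulated one.

Thus $p_5-p_0=o(1)$, contrary to (1). Q.E.D.

## 7.2 Regev's system and its table

*Proof of Lemma 8.* The parameters are admissible, so by assumption $b$ may be replaced by a uniform vector. Since $q$ is prime, the maps $\rho\mapsto\rho^{\mathsf T}(M\mid b)$ then form a universal hash family from $\{0,1\}^m$ to $\mathbb Z_q^{n+1}$. By the leftover hash lemma, the public key together with an encryption of either bit is within statistical distance $\sqrt{q^{n+1}/2^m}\le2^{-n}$ of uniform. This proves security.

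The Gaussians defining $e$ have variance $O(n)$. So with probability $1-o(1)$ every entry of $e$ has absolute value at most $n$. In that case, for every $\rho$ and all large $n$,

$$z-\langle a,s\rangle\equiv\mu\lfloor q/2\rfloor+\rho^{\mathsf T}e \pmod q,\qquad |\rho^{\mathsf T}e|\le mn\le q/16 .$$

Also $\lfloor q/2\rfloor/q$ is within $1/16$ of $1/2$. Q.E.D.

*Proof of Lemma 9.* Let $\ell=\lceil n/k\rceil$. Pad $a$ and $s$ with zeros and cut them into blocks $a_1,\dots,a_k$ and $s_1,\dots,s_k$ in $\mathbb Z_q^\ell$. Let $P$ be the least power of two with $P\ge16(k+1)$. For $u\in\mathbb Z_q$, represented in $\{0,\dots,q-1\}$, put

$$[u]=\lfloor Pu/q\rfloor .$$

This number has $\log P$ bits, and $[u]/P$ is within $1/P$ of $u/q$.

On input $(a,z)$, the circuit $E$ outputs $[z]$ and the entries

$$X_{j,\sigma}=[\langle a_j,\sigma\rangle]\qquad(1\le j\le k,\ \sigma\in\mathbb Z_q^\ell).$$

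Its size is $q^\ell n^{O(1)}$. The function $D_s$ forms

$$\theta=\frac1P\Bigl([z]-\sum_{j=1}^kX_{j,s_j}\Bigr)\bmod 1$$

and outputs 1 if and only if $1/4<\theta<3/4$. For a fixed $s$ it reads $r=(k+1)\log P=O(k\log k)$ fixed positions.

Modulo 1, the number $\theta$ is within $(k+1)/P\le1/16$ of $(z-\langle a,s\rangle)/q$. For the keys described in Lemma 8, it is therefore within $3/16<1/4$ of $\mu/2$ on every encryption of $\mu$. So those keys are good.

An $r$-junta has a CNF formula with at most $2^r$ clauses, and its conjunction with $\phi$ is again a CNF formula. For $k=\lceil\sqrt n\rceil$, both $q^\ell$ and $2^r$ are $2^{O(\sqrt n\log n)}$. Q.E.D.

## 7.3 The lattice lower bounds

*Proof of Theorem 10.* By Proposition 5 and Lemmas 8 and 9, Theorem 7 applies to CNF formulas with $T=2^{\delta n^\beta}$ and $L=2^{\lceil C\sqrt n\log n\rceil}$, for constants $\delta,C>0$. Given a large $N$, take the largest $n$ with $L(n)^c\le N$. Then $n=\Theta((\log N/\log\log N)^2)$. Since $\beta>1/2$,

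$$t(N)\ge \frac{T^{1/c}}{L}=2^{\delta n^\beta/c-O(\sqrt n\log n)}=2^{\Omega(n^\beta)} .$$

This is the stated bound for CNF formulas.

For read-thrice formulas we use the reduction of [1]. Replace each variable by $N$ copies, use a different copy for each occurrence, and add a cycle of implications forcing the copies to agree. Each copy occurs at most three times. A query in which some copies disagree has answer 0, and any other query is a query to the original formula. The new sampler duplicates the outputs of the old one. All sizes grow polynomially, which affects only the constant in the exponent.

Complementing all labels gives the results for DNF formulas. Q.E.D.

*Proof of Theorem 11.* We use a representation like that of [18]. Let $E$ be the identity. Regard $z$ and the entries of $a$ and $s$ as nonnegative integers, and put

$$v=z+\sum_{i=1}^n(q-s_i)a_i ,$$

where now $s_i$ and $a_i$ denote single entries. This is a linear function of the bits of the ciphertext with polynomially bounded weights. It satisfies $0\le v\le W$ for some $W=n^{O(1)}$, and $v\equiv z-\langle a,s\rangle\pmod q$. So decryption is $g(v)$ for a function $g:\{0,\dots,W\}\to\{0,1\}$, and

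$$g(v)=g(0)+\sum_{u=1}^{W}\bigl(g(u)-g(u-1)\bigr)\,\mathbf 1[v\ge u].$$

Let $V$ be the number of violated clauses of $\phi$. It too is a sum of threshold gates. The concept $\phi\wedge g(v)$ holds exactly when $g(v)-V\ge1$, so it has a threshold circuit of depth two and polynomial size. Theorem 7 now applies with $L=n^{O(1)}$, and gives both claims. Q.E.D.

*Proof of Theorem 12.* Let $S$ output $E(\mathrm{Enc}_{pk}(\mu;\rho))$ for random $\mu$ and $\rho$, and let the target be $D_s$. An $r$-junta has a decision tree with $2^r$ leaves. Choose $N\ge2^r$ to bound the sizes of this tree and of $S$.

An attacker is given $pk$ and an encryption $w$ of a random bit. It runs the learner on $(N,S)$, generates labeled examples itself, and presents $E(w)$ as the challenge. It recovers the bit with probability at least $3/4-o(1)$, and it has size $(N\cdot t(N))^{O(1)}$. By Lemma 8,

$$N\cdot t(N)\ge2^{\Omega(n^\beta)}.\tag{2}$$

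With $k=\lceil\sqrt n\rceil$, the calculation in the proof of Theorem 10 gives the first claim.

For the second, take $k=\lceil(\log n)^{1+\epsilon/2}\rceil$. We may then choose $N$ with $2^{\sqrt n}\le N\le2^{o(n)}$. For large $n$ we have $r=O(k\log k)\le(\log\log N)^{1+\epsilon}$. A polynomial $t$ would contradict (2) with $\beta=1$. Q.E.D.

## 7.4 Local generators

*Proof of Theorem 13.* By composing the generator a constant number of times and truncating, we may assume that it has $n^2$ outputs. Let each depend on at most $k\ge2$ inputs, and let $n$ be a power of two. Cut the output into $n$ blocks $G_1(\sigma),\dots,G_n(\sigma)$ of $n$ bits each.

Put $d=\lfloor\log_k\log n\rfloor$ and $K=k^d\le\log n$. For $w=(i_1,\dots,i_d)\in\{1,\dots,n\}^d$, let $F_\sigma(w)$ be the first bit of

$$G_{i_d}(\cdots G_{i_1}(\sigma)\cdots).$$

For uniform $\sigma$, oracle circuits of polynomial size cannot distinguish $F_\sigma$ from a random function. This is the argument of [25]. A circuit making $t$ queries visits at most $t$ nodes on each of the $d$ levels of the tree. Replacing the generator's output at these nodes by random strings, one at a time from the top, takes at most $dt$ steps, each of negligible advantage.

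Tracing dependencies back through the $d$ levels, we can compute from $w$ in polynomial time positions $p_1,\dots,p_K$ and the truth table of a function $Q:\{0,1\}^K\to\{0,1\}$ such that

$$F_\sigma(w)=Q(\sigma_{p_1},\dots,\sigma_{p_K})\qquad\text{for all }\sigma .$$

Let $\Gamma$ be a circuit of polynomial size that computes from $w$ the bits $Q_v=Q(v)$ and $x_{j,p}=\mathbf 1[p_j=p]$. Let $Y(w)$ list the values of its inputs and gates, and let $\phi$ be the 3-CNF formula whose satisfying assignments are the strings $Y(w)$. The distribution is that of $Y(w)$ for uniform $w$. It does not involve $\sigma$.

The target is the CNF formula

$$f_\sigma=\phi\ \wedge\bigwedge_{v\in\{0,1\}^K}\Bigl(Q_v\vee\bigvee_{j=1}^K\ \bigvee_{p:\ \sigma_p\ne v_j}x_{j,p}\Bigr).$$

It has polynomial size, since $2^K\le n$. On $Y(w)$, the clause for $v$ is satisfied by some $x_{j,p}$ unless $v=(\sigma_{p_1},\dots,\sigma_{p_K})$. For that $v$ the clause equals $Q_v$. Hence $f_\sigma(Y(w))=F_\sigma(w)$, and $f_\sigma$ is 0 on all other strings.

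All of a learner's requests can therefore be answered with an oracle for $F_\sigma$, and one further call checks its prediction. A successful learner passes this check with probability at least $3/4$. If the oracle is a random function, a learner making $t$ requests passes with probability at most $1/2+t/n^d$. This is $1/2+o(1)$ for polynomial $t$, because $d$ tends to infinity. So a successful learner of polynomial size would distinguish $F_\sigma$ from a random function. Complementing the labels gives the result for DNF formulas. Q.E.D.
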